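\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{(\roman{enumi})}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cR}{\mathcal{R}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\Q}{\mathrm{Q}}
\newcommand{\lb}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\e}{\mathrm{e}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\inorm}[1]{\Vert #1\Vert_\infty}
\newcommand{\tv}{\Vert \P_1-\P_2\Vert_{tv}}

\title{\textbf{Sharp total stability of kernel methods}}
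\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
A regularized kernel estimator is determined by a distribution, a regularization
parameter $\lb$, and a kernel. We bound its change in supremum norm when all three
are perturbed. For convex Lipschitz losses, earlier bounds were either linear in the
uniform distance of the kernels but restricted to smooth losses and large $\lb$, or
valid for all $\lb$ but of square root order. We prove a bound for all such losses and
all $\lb>0$ in terms of the modulus of smoothness of the loss. For every
distance-based loss it is optimal, in all parameters simultaneously, up to an
absolute factor. If the loss has a Lipschitz derivative, the bound is linear for
every $\lb$. In this case we find the exact constants, both in the worst case and at
each individual kernel. The upper bounds extend to pairwise learning. We also
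determine, in every dimension, the order of the sensitivity to the bandwidth of a
Gaussian kernel.
\end{abstract}

\noindent{\bf Key words and phrases.} Kernel methods; total stability; modulus of
smoothness; lower bounds; pairwise learning.

\noindent{\bf AMS Subject Classification Numbers.} 68Q32, 62G35, 46E22.

\section{Introduction}

Support vector machines (SVMs) and related methods minimize a regularized risk over
a reproducing kernel Hilbert space (RKHS); see \citet{SC08}. The dependence of the
minimizer $f_{\P,\lb,k}$ on the distribution $\P$ has been studied at length, for
instance by \citet{BE02}, \citet{CVS09}, and \citet{HC11}, and for pairwise losses by
\citet{CZ16} and \citet{GC20}. In practice the regularization parameter $\lb$ and the
kernel $k$ are tuned or approximated, so they are uncertain as well.

\citet{CXZ18} introduced the term \emph{total stability} for stability under a change
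of the whole triple. Write $f_j:=f_{\P_j,\lb_j,k_j}$ and
$\eps:=\sup_{x,x'}|k_1(x,x')-k_2(x,x')|$, and let $k_j(x,x)\le\kappa^2$. Their main
result, Theorem 2.7, concerns a convex $\ell$-Lipschitz loss with an $M$-Lipschitz
derivative. If $\lb_{\min}:=\min\{\lb_1,\lb_2\}$ exceeds $r:=\kappa^2M/2$, it gives
\begin{equation}\label{cxz}
\inorm{f_1-f_2}\le\frac{2\ell}{M}\tv+\frac{4\ell}{\kappa^2M^2}|\lb_1-\lb_2|
+\frac{\ell\,\eps}{2(\lb_{\min}-r)} .
\end{equation}
Consistency requires $\lb\to0$, and they asked for supremum norm bounds without the
restriction on $\lb_{\min}$. \citet{KC22}, see also \citet{K25}, removed it together
with the smoothness assumption, at the price of a square root:
\begin{equation}\label{kc}
\inorm{f_1-f_2}\le\frac{\ell}{\lb_{\min}}\Big(\kappa^2\tv
+\frac{\kappa^2}{\lb_{\min}}|\lb_1-\lb_2|+\frac\eps2+\kappa\sqrt\eps\Big).
\end{equation}
This is the best general bound known to us. Perturbations of the kernel alone were
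considered by \citet{CMT10} and \citet{SS15}. The latter obtain a bound of order
$\eps/\lb^2$ for ridge regression, and one of order $\eps^{1/4}$, with a factor
growing with the sample size, for the hinge loss.

The purpose of this paper is to find the true modulus of total stability. Let
$\lb:=\max\{\lb_1,\lb_2\}$ and let $\omega_L$ be the second order modulus of
smoothness of the loss $L$. Theorem \ref{main} shows that, for every convex Lipschitz
loss and all $\lb_1,\lb_2>0$,
\begin{equation}\label{ours}
\inorm{f_1-f_2}\le\frac{\ell\kappa^2}{2\lb}\tv
+\frac{\ell\kappa^2}{2\lb_1\lb_2}|\lb_1-\lb_2|+\frac{\ell\eps}{2\lb}
+\kappa\sqrt{\frac1\lb\,\omega_L\Big(\frac{\ell\eps}{4\lb}\Big)} .
\end{equation}
Theorem \ref{lower} gives a matching lower bound for each distance-based loss. For the
losses in \eqref{cxz}, the kernel contribution is linear in $\eps$ for every $\lb$,
with a factor of order $\lb^{-3/2}$ as $\lb\to0$. Hence the restriction on $\lb$ in
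\eqref{cxz} is unnecessary for a linear bound, whereas the smoothness assumption is
necessary for distance-based losses. Theorems \ref{local} and \ref{constants} identify
the exact constants, and Theorem \ref{gauss} shows that the worst case order already
occurs when the bandwidth of a Gaussian kernel is changed.

Section 2 contains the results for SVMs and Section 3 those for pairwise learning.
Section 4 treats particular kernels and losses, and Section 5 discusses the scope of
the results. The proofs are collected in the appendix.

\section{Results for SVMs}\label{sec:svm}

The following assumptions are in force throughout, except that Section
\ref{sec:pair} uses a different kind of loss.

\begin{assumption}
The input space $\cX$ is a complete separable metric space, and $\cY\subset\R$ is
closed. Distributions are Borel probability measures on $\cX\times\cY$. Kernels are
continuous and bounded, and $\kappa>0$ satisfies $k_j(x,x)\le\kappa^2$ for all
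$x\in\cX$ and $j\in\{1,2\}$.
\end{assumption}

\begin{assumption}
The loss $L:\cX\times\cY\times\R\to[0,\infty)$ is measurable. In its last argument it
is convex and uniformly Lipschitz, with smallest Lipschitz constant
$\ell\in(0,\infty)$.
\end{assumption}

To avoid moment conditions we use the shifted risk of \citet{CVS09}. With $H$ the RKHS
of $k$, put
\[
\cR_\P(f):=\int\big(L(x,y,f(x))-L(x,y,0)\big)\,d\P(x,y),\qquad
f_{\P,\lb,k}:=\arg\min_{f\in H}\big(\cR_\P(f)+\lb\norm f_H^2\big).
\]
The loss is \emph{$M$-smooth}, where $M>0$, if every $L(x,y,\cdot)$ has an
$M$-Lipschitz derivative. It is \emph{distance-based} if $\cY=\R$ and
$L(x,y,s)=\psi(s-y)$. The \emph{Huber loss} with constants $\ell,M$ is the
distance-based loss with $\psi(0)=0$ and $\psi'(s)=\max\{-\ell,\min\{\ell,Ms\}\}$.

\begin{definition}\label{def:omega}
The modulus of smoothness of $L$ is
\[
\omega_L(t):=\sup\big\{L(x,y,a+b)+L(x,y,a-b)-2L(x,y,a):\
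x\in\cX,\ y\in\cY,\ a\in\R,\ |b|\le t\big\}.
\]
\end{definition}

We always have $\omega_L(t)\le2\ell t$. The hinge and pinball losses have
$\omega_L(t)=t$, and $M$-smooth losses have $\omega_L(t)\le Mt^2$.

Given two triples $(\P_j,\lb_j,k_j)$, we write $f_j:=f_{\P_j,\lb_j,k_j}$ and
\[
\lb:=\max\{\lb_1,\lb_2\},\qquad \eps:=\inorm{k_1-k_2},\qquad
B:=\frac{\ell\kappa^2}{2\lb}\tv+\frac{\ell\kappa^2}{2\lb_1\lb_2}|\lb_1-\lb_2| .
\]
Here $\inorm\cdot$ is always the ordinary supremum norm, and $\tv\in[0,2]$ is the total
mass of $|\P_1-\P_2|$, as in \eqref{kc} and in the proof of \eqref{cxz}. Finally, let
\[
\Gamma(q):=\begin{cases}q/(1+q),&0\le q\le1,\\ \sqrt q/2,&q\ge1.\end{cases}
\]

\begin{theorem}\label{main}
For all distributions $\P_1,\P_2$, all $\lb_1,\lb_2>0$, and all kernels $k_1,k_2$, the
following bounds hold.
\begin{enumerate}
\item For every loss,
$\displaystyle\ \inorm{f_1-f_2}\le B+\frac{\ell\eps}{2\lb}
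+\kappa\sqrt{\frac1\lb\,\omega_L\Big(\frac{\ell\eps}{4\lb}\Big)}$.
\item For every $M$-smooth loss,
$\displaystyle\ \inorm{f_1-f_2}\le B+\frac{\ell}{2\lb}
\Big(1+\Gamma\Big(\frac{\kappa^2M}{2\lb}\Big)\Big)\,\eps$.
\item For every loss,
$\displaystyle\ \inorm{f_1-f_2}\le B+\frac{\ell\eps}{2\lb}
+\frac{\ell\kappa}{\sqrt8\,\lb}\sqrt\eps$.
\end{enumerate}
\end{theorem}

\begin{remark}
Where \eqref{cxz} applies, all three constants in (ii) are smaller. For
$\lb_1=\lb_2>r$, the factor $\frac{\ell}{2\lb}(1+\frac r{\lb-r})$ of $\eps$ is replaced
by $\frac{\ell}{2\lb}(1+\frac r{\lb+r})$. For $\lb\le r$ the factor is
$\frac\ell{2\lb}(1+\frac12\sqrt{r/\lb})$. Part (iii) implies \eqref{kc}.
\end{remark}

The risks inherit these estimates.

\begin{corollary}\label{risk}
If $U$ denotes any applicable upper bound in Theorem \ref{main}, then
\[
|\cR_{\P_1}(f_1)-\cR_{\P_2}(f_2)|\le\ell\,U+\frac{\ell^2\kappa^2}{2\lb}\tv .
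\]
\end{corollary}

Our second result says that part (i) has the right order for each distance-based loss.

\begin{theorem}\label{lower}
There is an absolute constant $c>0$ with the following property. Let $L$ be
distance-based, and fix $\kappa,\lb_1,\lb_2>0$, $\eta\in[0,2]$, and
$\eps\in[0,\kappa^2]$. Let $\Omega$ be the supremum of $\inorm{f_1-f_2}$ over all spaces
$\cX$, all distributions with $\tv\le\eta$, and all kernels with
$k_j(x,x)\le\kappa^2$ and $\inorm{k_1-k_2}\le\eps$. Let $U$ be the bound in Theorem
\ref{main}(i), with $\eta$ in place of $\tv$. Then
\[
c\,U\le\Omega\le U .
\]
For the lower bound, finitely supported distributions and multiples of Gaussian
kernels on Euclidean spaces suffice.
\end{theorem}

\begin{corollary}\label{holder}
In Theorem \ref{lower}, fix $\kappa$, $\lb_1=\lb_2$, and $\eta=0$, and let
$0<\alpha\le1$. Then $\Omega=\mathcal O(\eps^{(1+\alpha)/2})$ as $\eps\to0$ if and only if
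$\psi$ has an $\alpha$-H\"older continuous derivative. In particular, a linear bound
holds if and only if $L$ is $M$-smooth for some $M$.
\end{corollary}

A particular kernel may be more stable than the worst case. For $\tau>0$, a finite
Borel measure $\Q$ on $\cX$, and a bounded continuous function $\phi$, let
\[
S_{\Q,\tau}\phi:=\arg\min_{f\in H}\Big(\int(f-\phi)^2\,d\Q+\tau\norm f_H^2\Big)
\]
be the ridge regression fit of $\phi$. Define the Lebesgue-type constants
\[
\Lambda_k(\tau):=\sup\big\{\inorm{\phi-S_{\Q,\tau}\phi}:\ \Q(\cX)\le1,\
\inorm\phi\le1\big\},\qquad \Lambda_k(0):=\sup_{\tau>0}\Lambda_k(\tau).
\]
They give the exact stability constant at every kernel.

\begin{theorem}\label{local}
Let $k_1$ be any kernel.
\begin{enumerate}
\item If $L$ is $M$-smooth, then
$\inorm{f_1-f_2}\le B+\frac\ell{2\lb}\Lambda_{k_1}(2\lb/M)\,\eps$ for every kernel
$k_2$. Without smoothness the same holds with $\Lambda_{k_1}(0)$, if this is finite.
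\item For the Huber loss with constants $\ell,M$ and every $\lb>0$,
\[
\lim_{\eps\downarrow0}\ \sup_{\P}\ \sup_{0<\inorm{k_1-k_2}\le\eps}
\frac{\inorm{f_{\P,\lb,k_1}-f_{\P,\lb,k_2}}}{\inorm{k_1-k_2}}
=\frac\ell{2\lb}\,\Lambda_{k_1}\Big(\frac{2\lb}M\Big).
\]
\end{enumerate}
\end{theorem}

We close the section with the optimality of the constants in Theorem \ref{main}.

\begin{theorem}\label{constants}
Let $\ell,M,\kappa>0$ and the regularization parameters be arbitrary.
\begin{enumerate}
\item For the Huber loss and for the loss $\ell|s-y|$, and for every value of $\tv$,
there is an example with $k_1=k_2$ and $\inorm{f_1-f_2}=B$.
\item For the Huber loss and $\lb_1=\lb_2$, the factor of $\eps$ in Theorem
\ref{main}(ii) cannot be decreased, even if $\P_1=\P_2$ is a Dirac measure.
\item For the loss $\ell|s-y|$ and $\lb_1=\lb_2$, the factor of $\sqrt\eps$ in Theorem
\ref{main}(iii) cannot be decreased.
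\end{enumerate}
\end{theorem}

\section{Results for pairwise learning}\label{sec:pair}

We call a function of $(x,y,\tilde x,\tilde y,s,\tilde s)$ \emph{separately
$\ell$-Lipschitz} if, for all values of the first four arguments, it is
$\ell$-Lipschitz in $(s,\tilde s)$ with respect to the norm $|s|+|\tilde s|$.

\begin{assumption}\label{ass:pair}
The pairwise loss $L:(\cX\times\cY)^2\times\R^2\to[0,\infty)$ is measurable, jointly
convex in its last two arguments, and separately $\ell$-Lipschitz.
\end{assumption}

In this section $f_j=f_{\P_j,\lb_j,k_j}$ is defined with the risk
\[
\cR_\P(f):=\int\big(L(x,y,\tilde x,\tilde y,f(x),f(\tilde x))
-L(x,y,\tilde x,\tilde y,0,0)\big)\,d\P^2 .
\]
The modulus $\omega_L(t)$ is defined as in Definition \ref{def:omega}, now with
$a\in\R^2$ and $b\in[-t,t]^2$.

\begin{theorem}\label{pair}
Let Assumption \ref{ass:pair} hold, let $\lb_1,\lb_2>0$, and put
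$B':=\frac{2\ell\kappa^2}\lb\tv+\frac{\ell\kappa^2}{\lb_1\lb_2}|\lb_1-\lb_2|$. Then
\[
\inorm{f_1-f_2}\le B'+\frac{\ell\eps}\lb
+\kappa\sqrt{\frac1\lb\,\omega_L\Big(\frac{\ell\eps}{2\lb}\Big)} .
\]
If the partial derivatives of $L$ in $s$ and $\tilde s$ exist and are separately
Lipschitz, with constants whose sum is $d_L>0$, then
\[
\inorm{f_1-f_2}\le B'+\frac\ell\lb\Big(1+\Gamma\Big(\frac{\kappa^2d_L}\lb\Big)\Big)\eps .
\]
Over this class of losses, the last factor of $\eps$ is optimal for every
$\lb_1=\lb_2$.
\end{theorem}

The corresponding supremum norm bound of \citet[Theorem 3.3]{CXZ18} requires a twice
differentiable loss and $\min\{\lb_1,\lb_2\}>\kappa^2d_L$.

\section{Examples}\label{sec:ex}

We return to the losses of Section \ref{sec:svm}. The symbol $\asymp$ means equality up
to absolute positive factors. The most common change of kernel is a change of the
bandwidth of the Gaussian kernel $G_\gamma(x,x'):=\exp(-|x-x'|^2/\gamma^2)$.

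\begin{theorem}\label{gauss}
Let $\cX=\R^d$, let $L$ be distance-based, and let $\lb>0$. Suppose that
$\theta:=|\log(\gamma_1/\gamma_2)|\in(0,1]$, and put $t:=\ell\theta/\lb$. Then
\[
W:=\sup_\P\inorm{f_{\P,\lb,G_{\gamma_1}}-f_{\P,\lb,G_{\gamma_2}}}
\ \asymp\ t+\min\Big\{\sqrt d\;t,\ \sqrt{\omega_L(t)/\lb}\Big\}.
\]
\end{theorem}

For the pinball loss this reads
$W\asymp\lb^{-1}\min\{\sqrt d\,\theta,\sqrt\theta\}$. Thus kernel quantile regression is
Lipschitz in the logarithm of the bandwidth in each fixed dimension, but the best
dimension-free exponent is $1/2$.

A favourable kernel or a favourable distribution can replace smoothness of the loss.

\begin{corollary}\label{favourable}
Let $\lb_1,\lb_2>0$ be arbitrary.
\begin{enumerate}
\item Let $\cX=\R$ and $k_1(x,x')=\exp(-|x-x'|/\gamma)$. Then
$\inorm{f_1-f_2}\le B+\ell\eps/\lb$ for every loss and every kernel $k_2$.
\item Let $L$ be a pinball loss. Suppose that, under at least one of $\P_1$ and $\P_2$,
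the conditional distributions of $Y$ given $X$ have Lebesgue densities bounded by
$M$. Then the bound of Theorem \ref{main}(ii) holds for all kernels.
\end{enumerate}
\end{corollary}

Theorem \ref{lower} uses real-valued labels. For the two standard classification
losses the worst case is as follows.

\begin{theorem}\label{class}
Let $\cY=\{-1,1\}$, $0<\lb\le\kappa^2/40$, and $\eps>0$. Let $V$ be the supremum of
$\inorm{f_{\P,\lb,k_1}-f_{\P,\lb,k_2}}$ over all $\cX$, all $\P$, and all kernels with
$k_j(x,x)\le\kappa^2$ and $\inorm{k_1-k_2}\le\eps$. Then
\[
V\asymp\frac\kappa{\sqrt\lb}\min\Big\{1,\sqrt{\frac\eps\lb}\Big\}
\qquad\text{and}\qquad
V\asymp\frac\kappa{\sqrt\lb}\min\Big\{1,\frac\eps\lb\Big\}
\]
for the hinge loss $\max\{0,1-ys\}$ and the logistic loss $\log(1+\e^{-ys})$,
respectively.
\end{theorem}

\section{Discussion}

The worst case effect of a change of kernel is governed by the modulus of smoothness
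of the loss. For smooth losses, the threshold $\lb=\kappa^2M/2$ in \eqref{cxz} is the
point where the formula for the optimal constant changes; the constant itself stays
finite. For distance-based losses with a kink, the square root in \eqref{kc} is
unavoidable.

The absolute constants in Theorems \ref{lower}, \ref{gauss}, and \ref{class} have not
been optimized. The lower bounds are worst case statements, in which the distribution
may depend on $\lb$ and $\eps$. We have not proved a matching lower bound for every
individual margin-based or pairwise loss.

\section{Appendix}

\subsection{Appendix A: Some tools}

Let $C$ be the space of bounded continuous functions on $\cX$ with the supremum norm,
and let $C^*$ be its dual. If $k(x,x)\le\kappa^2$, the inclusion $H\subset C$ has norm at
most $\kappa$. Its adjoint $K:C^*\to H$ is given by $(K\mu)(x)=\mu(k(\cdot,x))$. Writing
$K_j$ for the operator of $k_j$, we have
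\begin{equation}\label{K}
\langle K\mu,f\rangle_H=\mu(f),\qquad \norm{K\mu}_H\le\kappa\norm\mu,\qquad
\inorm{(K_1-K_2)\mu}\le\eps\norm\mu .
\end{equation}
Let $R:C\to\R$ be convex and $\ell_R$-Lipschitz. Then $R+\lb\norm\cdot_H^2$ has a unique
minimizer $f_{R,\lb,k}$ on $H$. By the sum and chain rules for subdifferentials of
continuous convex functions \citep[Chapter I, Section 5]{ET76}, $f$ is this minimizer
if and only if
\begin{equation}\label{opt}
f=-\frac1{2\lb}K\mu\quad\text{for some }\mu\in\partial R(f)\subset C^* .
\end{equation}
Every subgradient has norm at most $\ell_R$, so
$\inorm{f_{R,\lb,k}}\le\ell_R\kappa^2/(2\lb)$.

For the risk $\cR_\P$ of Section \ref{sec:svm} we can take $\ell_R=\ell$. The representer
theorem of \citet[Theorem 7]{CVS09} states that $\mu$ in \eqref{opt} can then be chosen
of the form
\begin{equation}\label{rep}
\mu(\phi)=\int h(x,y)\phi(x)\,d\P(x,y),\qquad
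h\text{ measurable},\quad h(x,y)\in\partial L(x,y,f(x))\subset[-\ell,\ell].
\end{equation}
Conversely, any such $\mu$ lies in $\partial\cR_\P(f)$. Hence \eqref{opt} and
\eqref{rep} can be used to verify a proposed minimizer.

The first lemma is the usual strong convexity argument; compare \citet{BE02}.

\begin{lemma}\label{lem:risk}
Let $R_1,R_2$ be convex and Lipschitz on $C$, let $f_j=f_{R_j,\lb_j,k}$, and put
$F:=R_1/\lb_1-R_2/\lb_2$. Then $2\norm{f_1-f_2}_H^2\le F(f_2)-F(f_1)$. If $F$ is
$b$-Lipschitz on $C$, then $\inorm{f_1-f_2}\le b\kappa^2/2$.
\end{lemma}

\begin{proof}
The functional $J_j:=R_j/\lb_j+\norm\cdot_H^2$ satisfies
$J_j(f)-J_j(f_j)\ge\norm{f-f_j}_H^2$. Take $f=f_{3-j}$ and add the two inequalities. For
the second claim, use $\inorm\cdot\le\kappa\norm\cdot_H$ twice.
\end{proof}

The next lemma is the basis of the upper bounds. The use of the mean of the two kernels
follows \citet{KC22}. We combine it with a quantitative form of the monotonicity of
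$\partial R$, which in the smooth case is the classical cocoercivity inequality of
\citet{BH77}. Put
\[
\omega_R(s):=\sup\{R(f+\phi)+R(f-\phi)-2R(f):\ f,\phi\in C,\ \inorm\phi\le s\}.
\]

\begin{lemma}\label{lem:kernel}
Let $R$ be convex and $\ell_R$-Lipschitz on $C$, let $f_j=f_{R,\lb,k_j}$, and put
$t:=\ell_R\eps/(2\lb)$. Then
\[
\inorm{f_1-f_2}\le t+\kappa\sqrt{\omega_R(t/2)/\lb}.
\]
If $\omega_R(s)\le Ms^2$ for all $s$, then
$\inorm{f_1-f_2}\le t\,\big(1+\Gamma(\kappa^2M/(2\lb))\big)$.
\end{lemma}

\begin{proof}
We may assume $t>0$. Choose $\mu_j$ as in \eqref{opt}, and put $u:=\mu_1-\mu_2$ and
$\bar\mu:=(\mu_1+\mu_2)/2$. The kernel $(k_1+k_2)/2$ is bounded by $\kappa^2$. Denote its
RKHS by $\bar H$; its operator is $\bar K=(K_1+K_2)/2$. Then
\[
f_1-f_2=g+w,\qquad g:=-\frac1{2\lb}\bar Ku,\qquad w:=\frac1{2\lb}(K_2-K_1)\bar\mu .
\]
By \eqref{K},
\begin{equation}\label{energy}
\inorm w\le\frac{\eps\norm{\bar\mu}}{2\lb}\le t,\qquad
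\inorm{f_1-f_2}\le t+\kappa\norm g_{\bar H},\qquad
2\lb\norm g_{\bar H}^2=u(w)-u(f_1-f_2).
\end{equation}

Suppose that $\rho$ is nondecreasing and that
\begin{equation}\label{rho}
R(f+\phi)\le R(f)+\mu(\phi)+\rho(\inorm\phi)\qquad
\text{for all }f,\phi\in C,\ \mu\in\partial R(f).
\end{equation}
Then, for every $\phi\in C$,
\begin{align*}
R(f_2)+\mu_2(f_1-\phi-f_2)&\le R(f_1-\phi)\le R(f_1)-\mu_1(\phi)+\rho(\inorm\phi),\\
R(f_1)+\mu_1(f_2+\phi-f_1)&\le R(f_2+\phi)\le R(f_2)+\mu_2(\phi)+\rho(\inorm\phi).
\end{align*}
Adding these gives
\begin{equation}\label{coco}
u(f_1-f_2)\ge2u(\phi)-2\rho(\inorm\phi).
\end{equation}
Since $R(f-\phi)\ge R(f)-\mu(\phi)$, condition \eqref{rho} holds with $\rho=\omega_R$.
Taking $\phi=w/2$ in \eqref{coco} and using \eqref{energy}, we obtain
$\lb\norm g_{\bar H}^2\le\omega_R(t/2)$. This proves the first claim.

Now let $\omega_R(s)\le Ms^2$. For $\mu\in\partial R(f)$, the function
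$\chi(s):=R(f+s\phi)-R(f)-s\mu(\phi)$ satisfies $0\le\chi(s)\le Ms^2\inorm\phi^2$, so
$\chi(0)=\chi'(0)=0$. The continuous function $\chi(s)-\frac M2s^2\inorm\phi^2$ has
nonpositive second differences. It is therefore concave, and hence nonpositive. So
\eqref{rho} holds with $\rho(s)=Ms^2/2$, and the supremum over $\phi$ in \eqref{coco}
yields $u(f_1-f_2)\ge\norm u^2/M$.

Put $q:=\kappa^2M/(2\lb)$, $z:=\norm u/(Mt)$, and $N:=\kappa\norm g_{\bar H}/t$. From
\eqref{energy} and \eqref{K}, respectively,
\[
N^2\le q\,z(1-z)\qquad\text{and}\qquad N\le qz .
\]
The first inequality gives $N\le\sqrt q/2$. Let $q\le1$. If $z\le1/(1+q)$, the second
gives $N\le q/(1+q)$. If $z>1/(1+q)\ge1/2$, then $z(1-z)\le q/(1+q)^2$, and the first
gives the same bound. Thus $N\le\Gamma(q)$ in all cases.
\end{proof}

We shall also use the one-sided form of the decomposition above:
\begin{equation}\label{onesided}
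f_1-f_2=g+w,\qquad g:=-\frac1{2\lb}K_1(\mu_1-\mu_2),\qquad
w:=\frac1{2\lb}(K_2-K_1)\mu_2 .
\end{equation}
Here too $\inorm w\le\ell_R\eps/(2\lb)$.

\subsection{Appendix B: Proofs for results in Section \ref{sec:svm}}

\begin{proof}[\textbf{Proof of Theorem \ref{main}}]
By symmetry, let $\lb_1\le\lb_2=\lb$. First change $\lb_1$ to $\lb$. By Lemma
\ref{lem:risk} this moves the minimizer by at most
$\frac{\ell\kappa^2}2(1/\lb_1-1/\lb)$. Then change the distribution and the kernel, in
either order. As $\cR_{\P_1}-\cR_{\P_2}$ is $\ell\tv$-Lipschitz, the change of
distribution costs at most $\frac{\ell\kappa^2}{2\lb}\tv$. Therefore
\begin{equation}\label{reduce}
\inorm{f_1-f_2}\le B+\inorm{f_{\P,\lb,k_1}-f_{\P,\lb,k_2}}
\qquad\text{for both }\P=\P_1\text{ and }\P=\P_2 .
\end{equation}
Since $\omega_{\cR_\P}\le\omega_L$, Lemma \ref{lem:kernel} gives (i) and (ii).

For (iii), take $\mu_j$ of the form \eqref{rep} in the proof of that lemma. Then
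\[
\tfrac12\norm u+\norm{\bar\mu}\le\tfrac12\int\big(|h_1-h_2|+|h_1+h_2|\big)\,d\P\le\ell ,
\]
so $\norm u\norm{\bar\mu}\le\ell^2/2$. Monotonicity of the subdifferential and
\eqref{energy} give $2\lb\norm g_{\bar H}^2\le u(w)\le\ell^2\eps/(4\lb)$, which yields
(iii).
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{risk}}]
By symmetry, let $\lb_2=\lb$. We have
$|\cR_{\P_1}(f_1)-\cR_{\P_1}(f_2)|\le\ell U$ and
$|\cR_{\P_1}(f_2)-\cR_{\P_2}(f_2)|\le\ell\inorm{f_2}\tv$, where
$\inorm{f_2}\le\ell\kappa^2/(2\lb)$.
\end{proof}

For a distance-based loss, the limiting slopes of $\psi$ satisfy
$\psi'(-\infty)\le0\le\psi'(+\infty)$, because $\psi\ge0$. One of them has modulus
$\ell$. After reflecting labels and predictions if necessary, we may and do assume
\begin{equation}\label{slopes}
\psi'(+\infty)=\ell,\qquad \psi'(-\infty)=-\ell_-\le0 .
\end{equation}

\begin{proof}[\textbf{Proof of Theorem \ref{lower}}]
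The upper bound is Theorem \ref{main}(i). Let $\lb_1\le\lb_2=\lb$. Take
$k_1=k_2=\kappa^2G_1$ on $\R$ and
\[
\P_1=\delta_{(0,-y)},\qquad
\P_2=(1-\eta/2)\,\delta_{(0,-y)}+(\eta/2)\,\delta_{(0,y)} .
\]
The minimizers are bounded independently of $y$. Hence \eqref{opt} and \eqref{rep} give,
as $y\to\infty$,
\begin{equation}\label{Blimit}
f_2(0)-f_1(0)\longrightarrow
\frac{\ell\kappa^2}2\Big(\frac1{\lb_1}-\frac1{\lb_2}\Big)
+\frac{(\ell+\ell_-)\kappa^2\eta}{4\lb} .
\end{equation}
Thus $\Omega\ge B/2$.

For $\eps>0$ we use Theorem \ref{gauss}, whose proof does not depend on the present
theorem. Put $\theta:=\eps/\kappa^2$, $k_1:=\kappa^2G_1$, and
$k_2:=\kappa^2G_{\exp\theta}$ on $\R^d$. Then $\inorm{k_1-k_2}\le\eps$ by \eqref{gdist}
below, and $f_{\P,\lb,\kappa^2G}=f_{\P,\lb/\kappa^2,G}$. Comparing both minimizers with
$f_{\P,\lb_1,k_1}$, and taking $d$ large, we get
\[
2\Omega\ge\sup_\P\inorm{f_{\P,\lb,k_1}-f_{\P,\lb,k_2}}
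\ge c'\Big(\frac{\ell\eps}\lb+\kappa\sqrt{\omega_L(\ell\eps/\lb)/\lb}\Big)\ge c'(U-B)
\]
with an absolute constant $c'>0$. The two lower bounds together prove the theorem.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{holder}}]
By Theorem \ref{lower}, the stated rate is equivalent to
$\omega_L(t)=\mathcal O(t^{1+\alpha})$ as $t\to0$. Put
$v(t):=\sup_a(\psi'_+(a+t)-\psi'_-(a-t))\le2\ell$, where $\psi'_\pm$ are the one-sided
derivatives. Convexity gives $\omega_L(t)\le t\,v(t)$ and
\[
t\big(\psi'_+(a+t)-\psi'_-(a-t)\big)
\le\psi(a+2t)+\psi(a-2t)-\psi(a+t)-\psi(a-t)\le\omega_L(2t).
\]
So the rate is equivalent to $v(t)=\mathcal O(t^\alpha)$, which is the stated H\"older
condition.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{local}}]
Put $\tau:=2\lb/M$, and write $S=S_{\Q,\tau}$ for the ridge fit with kernel $k_1$. The
map $S$ is linear, and
\begin{equation}\label{normal}
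f=S\phi\quad\Longleftrightarrow\quad \tau f=K_1\big((\phi-f)\,\Q\big).
\end{equation}

(i) By \eqref{reduce} we may assume $\P_1=\P_2=\P$ and $\lb_1=\lb_2$. Let
$\Delta:=f_1-f_2$. If $L$ is $M$-smooth, then $h_1-h_2=MD\Delta$ for a measurable
$D:\cX\times\cY\to[0,1]$. Let $\Q$ be the $\cX$-marginal of $D\,\P$, so that
$\mu_1-\mu_2=M\Delta\,\Q$. Then \eqref{onesided} reads
$\tau(w-\Delta)=K_1(\Delta\,\Q)$. By \eqref{normal} we get $\Delta=w-Sw$, and so
$\inorm\Delta\le\Lambda_{k_1}(\tau)\,\ell\eps/(2\lb)$.

For a general loss we smooth as in \citet{CXZ18}. For $b>0$, the loss
$L_b(x,y,s):=\int_0^1L(x,y,s-b\xi)\,d\xi$ is convex, $\ell$-Lipschitz, and
$(2\ell/b)$-smooth. Its shifted risk differs from $\cR_\P$ by at most $2\ell b$. By the
first claim of Lemma \ref{lem:risk}, its minimizers converge uniformly to those of $L$
as $b\to0$. The bound with $\Lambda_{k_1}(0)$ passes to the limit.

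(ii) Only the lower bound remains. Fix $x\in\cX$ and $\Q$ with $m:=1-\Q(\cX)\ge0$, and
consider $T(\phi):=\phi(x)-(S\phi)(x)$. The supremum of $\norm T_{C^*}$ over $x$ and $\Q$
is $\Lambda_{k_1}(\tau)$. Since $\tau\norm{S\phi}_{H_1}^2\le\int\phi^2\,d\Q$, there is
$\zeta\in L_2(\Q+\delta_x)$ with $T(\phi)=\int\phi\,\zeta\,d(\Q+\delta_x)$.

Let $0<\beta<1$. Approximating a $\{-1,1\}$-valued sign of $\zeta$ in $L_2(\Q+\delta_x)$,
we find $\sigma\in C$ with
\[
\inorm\sigma\le1,\qquad T(\sigma)\ge\beta\norm T,\qquad
\int\sigma^2\,d\Q+m|\sigma(x)|\ge\beta .
\]
Let $s_0\in\{-1,1\}$ satisfy $s_0\sigma(x)=|\sigma(x)|$, and define
\[
k_2(z,z'):=k_1(z,z')+\eps\,\sigma(z)\sigma(z'),\qquad
\mu_2:=\ell\,(\beta\sigma\,\Q+ms_0\delta_x),\qquad f_2:=-\frac1{2\lb}K_2\mu_2 .
\]
Then $k_2$ is a kernel, $0<\inorm{k_1-k_2}\le\eps$, and $\mu_2(\sigma)\ge\beta^2\ell$. Put
\[
w:=\frac1{2\lb}(K_2-K_1)\mu_2=\frac{\eps\,\mu_2(\sigma)}{2\lb}\,\sigma,\qquad
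\Delta:=w-Sw .
\]
For all small $\eps$ we have $M\inorm\Delta\le(1-\beta)\ell$. Let $\P$ be the image of
$\Q$ under $z\mapsto(z,f_2(z)-\beta\ell\sigma(z)/M)$, plus an atom of mass $m$ at
$(x,f_2(x)-2s_0\ell/M)$.

On the first part of $\P$, the residuals of $f_2$ and of $f_2+\Delta$ lie in the quadratic
range of the Huber loss. At the added atom, both have loss derivative $s_0\ell$. Hence
$\mu_2\in\partial\cR_\P(f_2)$ and $\mu_2+M\Delta\,\Q\in\partial\cR_\P(f_2+\Delta)$. By
\eqref{normal},
\[
-\frac1{2\lb}K_1(\mu_2+M\Delta\,\Q)=f_2+w-Sw=f_2+\Delta .
\]
So \eqref{opt} shows that $f_{\P,\lb,k_2}=f_2$ and $f_{\P,\lb,k_1}=f_2+\Delta$. Finally,
$\Delta(x)=T(w)\ge\beta^3\frac{\ell\eps}{2\lb}\norm T$. Let $\beta\to1$ and take the
supremum over $x$ and $\Q$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{constants}}]
(i) Both losses have $\ell_-=\ell$, so the limit in \eqref{Blimit} equals $B$. It is
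attained for large $y$, because $\psi'$ is constant near $+\infty$ and near $-\infty$.

(ii) Let $0<\kappa_0<\kappa$, $\cX=[-\kappa_0,\kappa_0]$, and $k_1(z,z')=zz'$. With
$\tau=2\lb/M$, take $a:=\min\{\kappa_0,\sqrt\tau\}$, $\Q=\delta_a$, and $x=-\kappa_0$ in
the preceding proof. The ridge fit of the constant $1$ is $z\mapsto az/(a^2+\tau)$. Hence
\[
\norm T\ge1+\frac{a\kappa_0}{a^2+\tau}=1+\Gamma(\kappa_0^2/\tau).
\]
The resulting $\P$ is a Dirac measure, and $k_2(z,z)\le\kappa^2$ for small $\eps$. Now
let $\beta\to1$ and $\kappa_0\to\kappa$.

(iii) Let $0<\eps\le\kappa^2$, $b:=\eps/(2\kappa)$, and $a:=\sqrt{b\kappa-b^2}$. On
$\cX=\{x_0,x_1,x_2\}$ let $k_j$ have the feature map
\[
\Phi_j(x_0)=(\kappa,0),\qquad\Phi_j(x_1)=(a,b),\qquad\Phi_j(x_2)=(0,(-1)^j\kappa).
\]
Then $k_j(x,x)\le\kappa^2$ and $\inorm{k_1-k_2}=\eps$. Let $\P$ give mass $1/2$ to each of
$(x_1,0)$ and $(x_2,-\ell\kappa^2/\lb)$. Let $h_j$ equal $(-1)^{j+1}\ell$ at the first
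atom and $\ell$ at the second. The corresponding functions are
\[
f_j=(-1)^j\frac\ell{4\lb}\big\langle(a,b-\kappa),\Phi_j(\cdot)\big\rangle .
\]
They have residual zero at the first atom and positive residual at the second. So they
are the minimizers, by \eqref{opt} and \eqref{rep}. Their difference at $x_0$ is
\[
\frac{\ell\kappa a}{2\lb}
=\frac{\ell\kappa\sqrt\eps}{\sqrt8\,\lb}\sqrt{1-\frac\eps{2\kappa^2}} .
\]
Letting $\eps\to0$ proves the claim.
\end{proof}

\subsection{Appendix C: Proofs for results in Section \ref{sec:pair}}

\begin{proof}[\textbf{Proof of Theorem \ref{pair}}]
The pairwise risk is convex and $2\ell$-Lipschitz on $C$, and
$\omega_{\cR_\P}\le\omega_L$. Since $\norm{\P_1^2-\P_2^2}_{tv}\le2\tv$, the difference
$\cR_{\P_1}-\cR_{\P_2}$ is $4\ell\tv$-Lipschitz. Lemma \ref{lem:risk} therefore gives
\eqref{reduce} with $B'$ in place of $B$. Lemma \ref{lem:kernel} with $\ell_R=2\ell$ then
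gives the first bound.

In the smooth case, suppress the first four arguments of $L$. For $b\in[-t,t]^2$,
\[
L(a+b)+L(a-b)-2L(a)=\int_0^1\langle\nabla L(a+\xi b)-\nabla L(a-\xi b),b\rangle\,d\xi
\le\int_0^14\xi\,d_Lt^2\,d\xi=2d_Lt^2 .
\]
Lemma \ref{lem:kernel} with $M=2d_L$ gives the second bound.

For optimality, take $L=\psi((s+\tilde s-y-\tilde y)/2)$, where $\psi$ is the Huber
function with constants $2\ell$ and $2d_L$. This loss has the prescribed constants $\ell$
and $d_L$. For a Dirac measure its risk equals the ordinary Huber risk, so Theorem
\ref{constants}(ii) applies.
\end{proof}

\subsection{Appendix D: Proofs for results in Section \ref{sec:ex}}

\begin{proof}[\textbf{Proof of Theorem \ref{gauss}}]
By symmetry and a dilation, let $k_1=G_1$ and $k_2=G_{\exp\theta}$. Write
$f_j=f_{\P,\lb,k_j}$ and $\Delta=f_1-f_2=g+w$ as in \eqref{onesided}. The derivative of
$G_\gamma$ with respect to $\log\gamma$ lies in $[0,2/\e]$. Moreover,
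$\exp(-\e^{-2\theta})-\e^{-1}\ge\e^{-1}(1-\e^{-2\theta})\ge\e^{-1}(1-\e^{-2})\theta$.
Hence
\begin{equation}\label{gdist}
0\le k_2-k_1\le\theta,\qquad (k_2-k_1)(z,0)\ge0.3\,\theta\quad\text{if }|z|=1 .
\end{equation}
In particular $\inorm w\le t/2$.

\emph{Step 1: the upper bound.} Theorem \ref{main}(i) gives
$W\le t+\sqrt{\omega_L(t)/\lb}$. To obtain $W\le\sqrt d\,t$, we iterate the argument for
nested spaces in \citet[Theorem 2.10]{CXZ18}. Let $p_j$ be the spectral density of
$k_j$, that is, the density of $N(0,2\gamma_j^{-2}I_d)$. A real function
$\int\e^{i\langle\xi,\cdot\rangle}F(\xi)\,d\xi$ lies in $H_1$ if
$\int|F|^2/p_1<\infty$, and this integral is its squared norm
\citep[Theorem 10.12]{W05}. Thus, for every $x$,
\[
\norm{(k_2-k_1)(\cdot,x)}_{H_1}^2=\int\frac{p_2^2}{p_1}-1
=\big(1-(1-\e^{-2\theta})^2\big)^{-d/2}-1=:E(\theta)^2 .
\]
By \eqref{rep}, $w\in H_1$ and $\norm w_{H_1}\le\ell E(\theta)/(2\lb)$. Monotonicity gives
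$2\lb\langle g,\Delta\rangle_{H_1}=-(\mu_1-\mu_2)(\Delta)\le0$, so
$\inorm\Delta\le\norm\Delta_{H_1}\le\norm w_{H_1}$. Split the change of $\log\gamma$ into
$m$ equal steps. Since $mE(\theta/m)\to\sqrt{2d}\,\theta$, we obtain
$W\le\sqrt{d/2}\;t$.

\emph{Step 2: $W\ge t/8$.} By \eqref{slopes}, for all large $r_*$ every subgradient of
$\psi$ on $[r_*-\ell/\lb,\infty)$ is at least $0.9\,\ell$. Choose
$h_*\in\partial\psi(r_*)$. For the Dirac measure at $(0,-h_*/(2\lb)-r_*)$ we have
$f_j=-h_*k_j(\cdot,0)/(2\lb)$ for both $j$. By \eqref{gdist},
$W\ge0.9\cdot0.3\,t/2\ge t/8$.

\emph{Step 3: a distribution adapted to the loss.} Put $b:=t/80$ and
$v:=\omega_L(b)/(2b)$. The second differences of a convex function increase with the
step. So there is $a$ with $\psi(a+b)+\psi(a-b)-2\psi(a)\ge bv$. By convexity,
\begin{equation}\label{jump}
h^+-h^-\ge v\quad\text{whenever } h^\pm\in\partial\psi(s^\pm),\quad
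s^+\ge a+b,\quad s^-\le a-b .
\end{equation}
Let $1\le n\le d$, let $z_1,\dots,z_n$ be the first $n$ standard unit vectors, and let
$\nu$ be the uniform distribution on them. Take $r_*>a$ and $h_*$ as in Step 2, and choose
$h_0\in\partial\psi(a-b)$ and $h_1\in\partial\psi(a+b)$. With $p:=1/40$, define
\[
\mu_1:=\big((1-2p)h_*+ph_0\big)\delta_0+ph_1\nu,\qquad f_1:=-K_1\mu_1/(2\lb).
\]
The function $f_1$ takes the same value at all $z_i$. Put $y_*:=f_1(0)-r_*$,
$y_0:=f_1(0)-(a-b)$, $y_1:=f_1(z_1)-(a+b)$, and
\[
\P:=(1-2p)\,\delta_{(0,y_*)}+p\,\delta_{(0,y_0)}+p\,\nu\otimes\delta_{y_1}.
\]
Then $f_1=f_{\P,\lb,k_1}$ by \eqref{opt} and \eqref{rep}. By uniqueness,
$f_2=f_{\P,\lb,k_2}$ is invariant under permutations of the first $n$ coordinates.
Averaging \eqref{rep} over these permutations, we can write
\[
\mu_2=\big((1-2p)h_*'+ph_0'\big)\delta_0+ph_1'\nu ,
\]
where $h_*',h_0',h_1'$ are subgradients of $\psi$ at $r_*-\Delta(0)$, $a-b-\Delta(0)$, and
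$a+b-\Delta(z_1)$. As $\inorm\Delta\le\ell/\lb$, we have $h_*'\ge0.9\,\ell$. Furthermore,
$g=\alpha\,k_1(\cdot,0)+\beta K_1\nu$ with
\[
2\lb\alpha=(1-2p)(h_*'-h_*)+p(h_0'-h_0),\qquad 2\lb\beta=p(h_1'-h_1).
\]

\emph{Step 4: one of the two coefficients is large.} We claim that
\begin{equation}\label{coef}
\max\{|\alpha|,|\beta|\}\ge\min\Big\{\frac{pv}{2\lb},\frac{nt}{20}\Big\}.
\end{equation}
If $\Delta(z_1)\ge2b$, then $h_1-h_1'\ge v$ by \eqref{jump}. If $\Delta(0)\le-2b$, then
$h_0'-h_0\ge v$ and $h_*'\ge h_*$. In both cases \eqref{coef} follows.

In the remaining case, the functional $A(\phi):=\nu(\phi)-\e^{-1}\phi(0)$ satisfies
$A(\Delta)\le4b=t/20$. By \eqref{gdist}, $A((k_2-k_1)(\cdot,z))$ has modulus at most
$\theta$ for every $z$, and it is at least $0.3\,\theta$ for $z=0$. Therefore
\[
A(w)\ge\frac{\ell\theta}{2\lb}\,(0.95\cdot0.9\cdot0.3-0.05)\ge\frac t{10},
\]
and so $A(g)\le-t/20$. Direct calculation gives $A(k_1(\cdot,0))=0$ and
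$A(K_1\nu)=(1-\e^{-2})/n$. Hence $|\beta|\ge nt/20$, which proves \eqref{coef}.

\emph{Step 5: conclusion.} At the point $x_*:=n^{-1/2}\sum_{i\le n}z_i$ we have
\[
g(x_*)-\e^{-1}g(0)=\beta\,\e^{-2}\big(\e^{2/\sqrt n}-1\big).
\]
Thus $|\beta|\le\frac12\e^2(1+\e^{-1})\sqrt n\,\inorm g\le6\sqrt n\,\inorm g$. Since
$\alpha=g(0)-\beta/\e$, the last bound holds for $|\alpha|$ too.

A second difference with step $80s$ is a sum of $80^2$ second differences with step $s$,
so $\omega_L(t)\le6400\,\omega_L(b)$. With $N:=\omega_L(t)/(\lb t^2)$ this gives
$pv/(2\lb)\ge Nt/12800$. By \eqref{coef} and Step 2,
\[
5W\ge W+\frac t2\ge\inorm g\ge\frac{t\,\min\{n,N\}}{76800\sqrt n}.
\]
If $N\ge1$, take $n=\min\{d,\lfloor N\rfloor\}\ge\frac12\min\{d,N\}$. If $N<1$, Step 2
alone suffices. In either case $W\ge c\,t\,(1+\sqrt{\min\{d,N\}})$ with an absolute
$c>0$, as required.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{favourable}}]
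(i) Here $H_1$ is the Sobolev space $W^{1,2}(\R)$ with
$\norm f_{H_1}^2=\frac1{2\gamma}\int(f^2+\gamma^2f'^2)$. If $\inorm\phi\le1$, truncating
$f$ to $[-1,1]$ increases neither term of the ridge objective. By uniqueness,
$\inorm{S_{\Q,\tau}\phi}\le1$. (For interpolation with this kernel, the corresponding
property appears in \citealp{SZH13}.) Hence $\Lambda_{k_1}(0)\le2$, and Theorem
\ref{local}(i) applies.

(ii) A pinball loss equals $|s-y|/2$ plus a linear function of $s-y$. Its second
difference at $a$ with step $b$ is $(|b|-|a-y|)_+$, whose Lebesgue integral over $y$ is
$b^2$. So $\omega_{\cR_\P}(s)\le Ms^2$ for the distribution $\P\in\{\P_1,\P_2\}$ with
bounded conditional densities. Now use \eqref{reduce} and Lemma \ref{lem:kernel}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{class}}]
For $\eps\le\lb$ the upper bounds follow from Theorem \ref{main}(i), since $\ell=1$,
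$\kappa/\sqrt\lb\ge1$, and $\omega_L(t)$ is at most $t$ or $t^2/4$, respectively. For
$\eps>\lb$, comparison with the zero function gives $\lb\norm{f_j}_{H_j}^2\le1$, and so
$\inorm{f_j}\le\kappa/\sqrt\lb$.

For the lower bounds write $L=\varphi(ys)$, and put
\[
t:=\frac{\min\{1,\eps/\lb\}}{160},\qquad h_\pm:=\varphi'(1\pm t),\qquad
m:=-\frac{h_++h_-}2,\qquad v:=\frac{h_+-h_-}2 .
\]
For both losses $m\ge1/5$ and $t/6\le v\le m$. For the hinge loss $v=1/2$. Define
$a,b>0$ by $a^2:=2\lb/(m-2tv)\le20\lb$ and $b^2:=2\lb t/v\le12\lb$. On
$\cX=\{x_0,x_+,x_-\}$ use the feature maps
\[
\Phi_j(x_0)=(0,\kappa),\qquad \Phi_1(x_\pm)=\big(a(1\pm2t),\pm b\big),\qquad
\Phi_2(x_\pm)=\big(a(1\mp2t),\pm b\big).
\]
Then $k_j(x,x)\le\kappa^2$ and $\inorm{k_1-k_2}=8ta^2\le\eps$. Let $\P$ be uniform on
$(x_+,1)$ and $(x_-,1)$. The weight vectors
\begin{align*}
w_1&:=-\frac1{4\lb}\big(h_+\Phi_1(x_+)+h_-\Phi_1(x_-)\big)=(1/a,\,-t/b),\\
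w_2&:=-\frac1{4\lb}\big(h_-\Phi_2(x_+)+h_+\Phi_2(x_-)\big)=(1/a,\ t/b)
\end{align*}
define functions $f_j=\langle w_j,\Phi_j(\cdot)\rangle$ with $f_1(x_\pm)=1\pm t$ and
$f_2(x_\pm)=1\mp t$. By \eqref{opt} and \eqref{rep} these are the minimizers. Their
difference at $x_0$ is $2\kappa t/b=\kappa\sqrt{2tv/\lb}$, which gives both lower bounds.
\end{proof}

\end{document}
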